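# Existence of simultaneous drift functions for adaptive MCMC kernels with a common irreducible component

Claude

*Autonomous unpublished manuscript*

## Abstract

Most convergence theorems for adaptive MCMC on unbounded spaces assume that one function satisfies a drift inequality for all the kernels at once. We determine when such a function exists. The state space is general. We assume that the family of kernels is separable, respects the null sets of a reference measure, and dominates one irreducible aperiodic sub-Markov kernel.

A *feedback chain* is the ordinary Markov chain obtained by choosing the kernel, possibly at random, according to the current state. We prove that a simultaneous Foster, polynomial, subexponential or geometric drift function (finite almost everywhere) exists if and only if every feedback chain is, respectively, positive recurrent or polynomially, subexponentially or geometrically ergodic. No uniformity over these chains is required. The slowest of them determines the best polynomial drift exponent exactly. Consequently, if the kernels share their target and each feedback chain is polynomially ergodic, then every algorithm with diminishing adaptation is ergodic from almost every starting point.

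## 1 Introduction

An adaptive MCMC algorithm draws each move from a family $\{P_\gamma\}$ of Markov kernels and uses its own history to select $\gamma$. Roberts and Rosenthal [20] proved that it converges under diminishing adaptation and containment. The user controls the first property. The second is usually derived from a *simultaneous drift condition*, in which a single function $V$ satisfies a drift inequality for every $P_\gamma$.

Geometric conditions of this kind appear in [1, 14, 20]. Bai [4] and Atchadé and Fort [3] showed that polynomial conditions suffice; see also [5]. Recent quantitative results [8] rest on the same kind of hypothesis.

For one kernel, geometric drift is equivalent to geometric ergodicity [16, 18]. For families on a general state space, to our knowledge, no such equivalence has been available. Bai takes up the existence problem twice. In [4, Remark 3.2] the envelope of the individual drift functions is proposed as a common one, and in [4, Section 5.3] a non-convergent algorithm is used to rule one out. This leaves two questions. What property of the kernels produces a common drift function? What obstruction must be present when there is none?

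We answer both under conditions (A1)–(A3) of Section 5.1. The main condition is that all the kernels dominate one irreducible aperiodic sub-Markov kernel. Given a rule $\theta$ that selects the parameter from the current state, possibly at random, consider the time-homogeneous chain that moves from $x$ by $P_{\theta(x)}(x,\cdot)$. Every such chain inherits a simultaneous drift condition. We prove the converse: if each of these chains, taken separately, converges at a polynomial, subexponential or geometric rate, then one drift function of that type serves the whole family.

The rates and constants may depend on $\theta$ in any way. The parameter space need not be compact, and the kernels need not depend continuously on the parameter. So whenever a simultaneous drift condition fails, a single Markov chain witnesses the failure.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 introduces feedback chains and the necessary condition they give. Section 5 proves that this condition is sufficient (Theorems 5.1 and 5.2) and applies it to adaptive algorithms (Corollary 5.3).

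## 2 Terminology

The state space $\mathcal X$ carries a countably generated $\sigma$-algebra and a probability measure $\pi$. "Almost everywhere" (a.e.) refers to $\pi$. The Markov kernels $P_\gamma(x,\cdot)$, $\gamma\in\mathcal Y$, are jointly measurable in $(x,\gamma)$. We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and
$$\sigma_B=\inf\{n\ge0:X_n\in B\},\qquad \tau_B=\inf\{n\ge1:X_n\in B\}.$$

An *adaptive algorithm* is a process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal F_n)$, such that
$$\mathbb P(X_{n+1}\in A\mid\mathcal F_n)=P_{\Gamma_n}(X_n,A).$$
It is *ergodic* if $\|\mathbb P(X_n\in\cdot)-\pi\|\to0$. It has *diminishing adaptation* if $\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0$ in probability. It satisfies *containment* if, for each $\epsilon>0$, the sequence $M_\epsilon(X_n,\Gamma_n)$ is bounded in probability, where
$$M_\epsilon(x,\gamma)=\inf\{n\ge1:\|P_\gamma^n(x,\cdot)-\pi\|\le\epsilon\}.$$

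Throughout, $f:\mathcal X\to[0,\infty)$ is measurable, and $\phi:[1,\infty)\to(0,\infty)$ is concave, nondecreasing and differentiable, with $\lim_{v\to\infty}\phi'(v)<1$. We call $\phi$ *sublinear* if this limit is $0$. The drift condition $D(f,\phi)$ for a kernel $P$ is
$$PV+f+\phi(V)\le V+b\mathbf 1_C. \tag{1}$$
Here $b<\infty$, and $V:\mathcal X\to[1,\infty]$ is finite a.e. and bounded on $C$. The inequality is regarded as true where $V=\infty$. We abbreviate $D(0,\phi)$ to $D(\phi)$.

The choice $\phi=1$ is *Foster's condition*, and $\phi(v)=v^\alpha$ with $0<\alpha<1$ is the *polynomial* condition. We also use $\epsilon\phi_\beta$, where $0<\epsilon<1$ and
$$\phi_\beta(v)=v\,(\beta^{-1}+\log v)^{1-1/\beta},\qquad 0<\beta\le1.$$
This is the *subexponential* condition for $\beta<1$ and the *geometric* condition for $\beta=1$.

A set $C$ is *small* for a possibly sub-Markov kernel $K$ if $K^m(x,\cdot)\ge\delta\nu$ on $C$ for some $m\ge1$, $\delta>0$ and probability measure $\nu$.

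## 3 Simultaneous Drift Conditions

We use two known theorems.

**Theorem 3.1** (Roberts and Rosenthal [20]). *If $\pi P_\gamma=\pi$ for all $\gamma$, then an adaptive algorithm with diminishing adaptation and containment is ergodic.*

**Theorem 3.2** ([16, Chapters 14–15], [15], [12, Proposition 2.5]). *Let $P$ be irreducible and aperiodic and satisfy (1) with $C$ small. Then $P$ has an invariant probability $\pi'$, and $\pi'(f)\le b$. For each $x$ with $V(x)<\infty$, the distance $\|P^n(x,\cdot)-\pi'\|$ is*

- *$O(n^{-\alpha/(1-\alpha)})$ if $\phi(v)=v^\alpha$;*
- *$O(e^{-an^\beta})$, for some $a>0$ independent of $x$, if $\phi=\epsilon\phi_\beta$.*

Containment is obtained in [20] from the geometric form of (1), imposed on all $P_\gamma$ with the same $V$, $b$ and $C$. In [3, 4] it is obtained from the polynomial form. Bai [4] also treats $q$ nested conditions
$$P_\gamma V_{k+1}\le V_{k+1}-V_k+b\mathbf 1_C\qquad(0\le k<q,\ \gamma\in\mathcal Y), \tag{2}$$
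where $1\le V_0\le\dots\le V_q<\infty$ and $V_q$ is bounded on $C$. In all these theorems the drift functions are assumed to be given.

**Remark 3.1.** The closest existence results come from controlled Markov processes.

1. Fisher [13], for countable spaces with finitely many actions per state, showed that positive recurrence under each stationary rule implies a uniform form of positive recurrence. Arapostathis and Borkar [2] proved such a result, with Lyapunov characterizations, for nondegenerate diffusions with a compact control set. Theorem 5.2(i) is a general state space counterpart.
2. On countable spaces, Cavazos-Cadena and Hernández-Lerma [9] characterize Hordijk's Lyapunov condition by continuous dependence of the invariant law on the policy. Dekker, Hordijk and Spieksma [11] relate geometric recurrence and ergodicity in a common weighted norm that is given in advance.
3. Within MCMC, Chimisov, Łatuszyński and Roberts [10] construct a geometric drift function for random scan Gibbs samplers, valid locally in the selection probabilities.

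These results do not derive a common polynomial or geometric drift function from non-uniform convergence rates.

## 4 A necessary condition

Fix a countable set $\mathcal Y_0\subset\mathcal Y$, to be specified in (A2). A *feedback* is a measurable family $\theta(x,\cdot)$ of probability vectors on $\mathcal Y_0$. Its *feedback chain* has kernel
$$P_\theta(x,\cdot)=\sum_{\gamma\in\mathcal Y_0}\theta(x,\gamma)P_\gamma(x,\cdot).$$
A feedback is *deterministic* if each $\theta(x,\cdot)$ is a point mass. The chain need not preserve $\pi$, even when every $P_\gamma$ does. We call it *positive recurrent* if it has an invariant probability, denoted $\pi_\theta$.

**Proposition 4.1.** *If (1) holds for all $P_\gamma$ with the same $V,b,C$, then it holds for every $P_\theta$.*

*Proof.* Average (1) over $\theta(x,\cdot)$. ∎

**Example 4.2.** In [4, Section 5.3] the target is half-Cauchy on $(0,\infty)$. The kernel $P_1$ is the Metropolis algorithm with standard normal increments, and $P_{-1}$ is the same algorithm run on $1/x$.

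Use $P_{-1}$ on $(0,1)$ and $P_1$ on $A=[1,\infty)$. Before time $\sigma_A$, each step changes $1/X_n$ by at most the modulus of a standard normal variable. Wald's identity therefore gives $\mathbb E_y\sigma_A\ge1/y-1$ for $y<1$. From $x\in[1,2]$, the kernel $P_1$ has a density bounded below on $(0,1)$, so $\mathbb E_x\tau_A=\infty$.

This chain is Lebesgue-irreducible and aperiodic, and compact sets are small for it. By Kac's formula it has no invariant probability. Hence even Foster's condition cannot hold for both kernels with a common $V$ and a compact $C$.

## 5 Existence of a Simultaneous Drift Function

### 5.1 Conditions

**A1:** $\pi P_\gamma\ll\pi$ for every $\gamma\in\mathcal Y$.

**Remark 5.1.** In adaptive MCMC, $\pi P_\gamma=\pi$. The weaker (A1) also admits kernels with different, equivalent invariant laws, as in stochastic approximation and Markov decision processes.

**A2:** There is a countable $\mathcal Y_0\subset\mathcal Y$ such that $\inf_{\gamma'\in\mathcal Y_0}\|P_\gamma(x,\cdot)-P_{\gamma'}(x,\cdot)\|=0$ for all $x$ and $\gamma$.

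**Remark 5.2.** This holds if $\mathcal X$ or $\mathcal Y$ is countable. It also holds if $\mathcal Y$ is a separable metric space and each map $\gamma\mapsto P_\gamma(x,\cdot)$ is continuous in total variation.

**A3:** There is a sub-Markov kernel $Q$ with $Q\le P_\gamma$ for all $\gamma$, such that for every $x$ and every $A$ with $\pi(A)>0$ we have $Q^n(x,A)>0$ for all large $n$.

**Remark 5.3.** The mass $Q(x,\mathcal X)$ may decay arbitrarily fast in the tails, so (A3) carries no stability information. It holds for Gaussian random walk Metropolis with any positive target density and covariances in a compact set of positive definite matrices. It also holds for mixtures that give a fixed positive weight to one $\pi$-irreducible aperiodic kernel. Irreducible aperiodic random scan samplers with selection probabilities bounded below are of this form.

Under (A1)–(A3), every $P_\theta$ is aperiodic and has $\pi$ as a maximal irreducibility measure. When $\pi_\theta$ exists, it is unique and equivalent to $\pi$.

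We say that $D(f,\phi)$ holds *simultaneously* if (1) holds for all $P_\gamma$, $\gamma\in\mathcal Y$, with one triple $(V,b,C)$ in which $\pi(C)>0$ and $C$ is small for $Q$. Such a set $C$ satisfies one minorization condition for all $P_\gamma$ and all $P_\theta$. We say that a feedback chain *satisfies* $D(f,\phi)$ if (1) holds for $P_\theta$ with some triple in which $C$ is small for $P_\theta$.

The space $\Theta$ of feedbacks is complete under the pseudometric
$$d(\theta,\theta')=\frac12\int\sum_\gamma|\theta(x,\gamma)-\theta'(x,\gamma)|\,\pi(dx).$$
So is the subspace $\Theta_0$ of deterministic feedbacks. By Baire's theorem neither space is *meagre* in itself, that is, a countable union of nowhere dense sets.

### 5.2 Main Result

The first theorem turns individual drift functions into a common one, with no loss in a sublinear $\phi$.

**Theorem 5.1.** *Assume (A1)–(A3) and let $\phi$ be sublinear. The following are equivalent.*

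*(a) $D(f,\phi)$ holds simultaneously.*

*(b) Every feedback chain satisfies $D(f,\phi)$, each with its own $V$, $b$ and $C$.*

*(c) The feedbacks whose chains satisfy $D(f,\phi)$ form a non-meagre set.*

*The same holds for $\phi(v)=\epsilon v$ if each statement is read as "for some $\epsilon\in(0,1)$", where $\epsilon$ may depend on the feedback.*

The second theorem needs only convergence of the feedback chains. With $\sup\emptyset=0$, put
$$p(\theta)=\sup\{p>0:\ \pi_\theta\text{ exists and }\|P_\theta^n(x,\cdot)-\pi_\theta\|=O(n^{-p})\text{ for a.e. }x\},$$
$$\alpha^*=\sup\{\alpha\in(0,1):\ D(v^\alpha)\text{ holds simultaneously}\}.$$
Constants in $O(\cdot)$ may depend on both $x$ and $\theta$.

**Theorem 5.2.** *Assume (A1)–(A3).*

*(i) $D(f,1)$ holds simultaneously if and only if every feedback chain is positive recurrent with $\pi_\theta(f)<\infty$. In that case $\sup_\theta\pi_\theta(f)<\infty$.*

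*(ii) $D(v^\alpha)$ holds simultaneously for some $\alpha\in(0,1)$ if and only if $p(\theta)>0$ for every $\theta$. More precisely,*
$$\frac{\alpha^*}{1-\alpha^*}=\min_\theta p(\theta)\in[0,\infty], \tag{3}$$
*and every feedback outside a meagre set attains the minimum.*

*(iii) Let $0<\beta\le1$. Then $D(\epsilon\phi_\beta)$ holds simultaneously for some $\epsilon\in(0,1)$ if and only if every feedback chain is positive recurrent and, for some $a=a(\theta)>0$,*
$$\|P_\theta^n(x,\cdot)-\pi_\theta\|=O(e^{-an^\beta})\quad\text{for a.e. }x. \tag{4}$$
*In particular, a simultaneous geometric drift function exists if and only if every feedback chain is geometrically ergodic.*

*If $\pi$ has no atoms, this theorem and Theorem 5.1 also hold with $\Theta_0$ in place of $\Theta$.*

**Corollary 5.3.** *Assume (A2), (A3) and $\pi P_\gamma=\pi$ for all $\gamma$. Suppose $p(\theta)>0$ for every feedback. Then there is a set of full $\pi$-measure such that every adaptive algorithm started at a point of this set satisfies containment. If it also has diminishing adaptation, it is ergodic.*

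**Corollary 5.4.** *Assume (A1)–(A3). If the nested conditions (2) hold with $q\ge2$ and $C$ small for $Q$, then $D(v^\alpha)$ holds simultaneously for every $\alpha\in(0,1-1/q)$.*

**Remark 5.4.** Part (i) gives the exact form of the step attempted in [4, Remark 3.2]. A further simultaneous drift condition can be placed above a given function $V$ precisely when $V$ is integrable under every $\pi_\theta$.

**Remark 5.5.** The theorems characterize the drift hypothesis. They do not say that it is necessary for a particular adaptive algorithm to converge. The drift function obtained is finite a.e., possibly not everywhere, and the proof gives no explicit constants. For a single kernel, (ii) and (iii) reverse Theorem 3.2 up to the endpoint exponent and the constant $\epsilon$. Bernou [6] raises a related converse question in continuous time.

### 5.3 Examples

**Example 5.5** (Ergodicity of the individual kernels is not enough). Let $\pi$ be uniform on $(0,1)$. Let $P_\gamma$ be the independence sampler with proposal density $(1+\gamma)y^\gamma$, as in [15], for $\gamma\in\{s,t\}$ with $0<s<t$. Its accepted moves have density $(1+\gamma)(x\wedge y)^\gamma$, and its acceptance probability lies between $x^\gamma$ and $(1+\gamma)x^\gamma$. Both kernels are polynomially ergodic, of every order below $1/t$. Condition (A3) holds with $Q(x,dy)=(x\wedge y)^t\,dy$.

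Let $\theta$ use $t$ on $(0,\frac12)$ and $s$ elsewhere. Balancing the flows into and out of $y<\frac12$ shows that an invariant density must be at least $cy^{s-t}$ there, for some $c>0$. If $t\ge1+s$ this is not integrable, so even Foster's condition does not hold simultaneously.

Now let $t<1+s$. For small $z$ we have $\pi_\theta((0,z))\ge c'z^{1+s-t}$, whereas $P_\theta^n(x,(0,z))\le nz^{1+s}$ for $x\ge z$. Taking $z^t=c'/(2n)$ gives $p(\theta)\le(1+s-t)/t$. In the other direction, $V(x)=x^{-u}$ with $t<u<1+s$ satisfies $P_\gamma V\le V-V^{1-t/u}+K$ for both kernels and some constant $K$. By (3),
$$\alpha^*=1-\frac{t}{1+s}.$$
The corresponding order $(1+s-t)/t$ is strictly below that of either kernel.

**Example 5.6** (No candidate for $V$ is needed). Let $\mathcal Y$ be finite and assume (A3). Suppose each $P_\gamma$ preserves $\pi$ and is compact on $L^2(\pi)$, as trace-class data augmentation kernels are.

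Each $P_\theta$ is then a compact positive operator with $P_\theta1=1$. By the Krein–Rutman theorem its spectral radius has a nonnegative left eigenvector. Pairing this vector with $1$ shows that the radius is $1$, so $\pi_\theta$ exists and has a density in $L^2(\pi)$.

By irreducibility and aperiodicity, $P_\theta^nh\to\pi_\theta(h)$ in $L^2(\pi)$ for bounded $h$. Such $h$ are dense, so the finite-dimensional spectral subspace of the unit circle consists of the constants. Hence $P_\theta^n$ converges geometrically in operator norm. In particular the chain converges geometrically when started from $\pi_\theta$ conditioned on a small set. By [18, Theorem 1], this implies geometric convergence from a.e. point. Theorem 5.2(iii) now supplies a simultaneous geometric drift function.

**Example 5.7** (With atoms, randomization can be needed). On $\{0,1,\dots\}$ let $\pi(x)=2^{-x-1}$. For $\gamma\in\mathbb N$, let $P_\gamma(x,x-1)=1$ when $x\ge1$, and $P_\gamma(0,\cdot)=\frac12\pi+\frac12\delta_\gamma$. Conditions (A1)–(A3) hold, and every deterministic feedback chain is geometrically ergodic. Drawing $\gamma$ from a law with infinite mean gives a null recurrent chain, so no simultaneous drift condition holds.

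### 5.4 Proof of the main results

We attach to each feedback a number $J(\theta)$ that measures the size of its minimal drift functions. A category argument makes $J$ bounded on a ball of feedbacks. Within that ball the rule is unrestricted on any set of small measure, which is enough to construct a common drift function. We then show that each hypothesis of the theorems makes $J(\theta)$ finite.

**A reference measure.** The kernel $Q$ is irreducible with maximal irreducibility measure $\pi$. By [17, Theorem 2.1] it has a small set $S_0$ with $\pi(S_0)>0$. The sets $\{x:Q^n(x,S_0)\ge1/j\}$ are then small for $Q$, and by (A3) their measures come arbitrarily close to $1$. Fix one such set $S$, with
$$\pi(S)\ge\tfrac34,\qquad Q^m(x,\cdot)\ge\delta\nu\quad(x\in S),$$
and put
$$\mu=\sum_{n\ge0}2^{-n-1}\nu Q^n.$$
Since $\delta\pi(S)\nu\le\pi Q^m$, (A1) gives $\mu\ll\pi$. Condition (A3) gives $\pi\ll\mu$.

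**Minimal drift functions.** The map $v\mapsto v-\phi(v)$ is convex, is less than $1$ at $v=1$, and tends to infinity. So for $w\ge1$ the equation $v-\phi(v)=w$ has a unique solution $v=\Phi(w)$. The function $\Phi$ is continuous, increasing and concave, and $\Phi(w)\ge w+\phi(1)$. With $\Phi(\infty)=\infty$, we have for $v,w\in[1,\infty]$
$$w+\phi(v)\le v\iff\Phi(w)\le v. \tag{5}$$

For measurable $g\ge0$ let $\overline Pg=\sup_{\gamma\in\mathcal Y}P_\gamma g$. By (A2) and truncation, the supremum may be taken over $\mathcal Y_0$, so $\overline Pg$ is measurable. The operator $\overline P$ commutes with increasing limits.

For a measurable set $B$, define $U_{B,0}=1$ and
$$U_{B,n+1}=1\ \text{ on }B,\qquad U_{B,n+1}=\Phi(f\wedge n+\overline PU_{B,n})\ \text{ off }B.$$
These functions are bounded and increase to a limit $U_B$ satisfying
$$U_B=1\ \text{ on }B,\qquad U_B=\Phi(f+\overline PU_B)\ \text{ off }B. \tag{6}$$
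Shrinking $B$ increases $U_B$.

Define $U^\theta_{B,n}$ and $U_B^\theta$ in the same way, with $P_\theta$ in place of $\overline P$. By (5) and induction,
$$W\ge1,\quad P_\theta W+f+\phi(W)\le W\ \text{ off }B\quad\Longrightarrow\quad U_B^\theta\le W. \tag{7}$$
Finally, with $f$ fixed, put
$$J_\phi(\theta)=\sup\{\mu(P_\theta U_B^\theta):\ \pi(B)\ge\tfrac12\}.$$

The first lemma says that a rule without memory does almost as much harm as unrestricted switching. It is a nonlinear analogue of the near-optimality of stationary strategies in positive dynamic programming [19]. Its comparison step is the usual one for concave monotone operators.

**Lemma 5.8.** *Fix $B$ and $n$, and let $u=U_{B,n}$. There is a deterministic feedback $\theta_1$ with $P_{\theta_1}u\ge\frac12\overline Pu$, such that $U_B^\theta\ge\frac12u$ for every feedback $\theta$ that equals $\theta_1$ off $B$.*

*Proof.* Enumerate $\mathcal Y_0$. At $x$, let $\theta_1$ select the first $\gamma$ for which
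$$P_\gamma u\ge\tfrac12\overline Pu\qquad\text{and}\qquad\Phi(f+P_\gamma u)\ge\Phi(f+\overline Pu)-\tfrac12\phi(1)$$
hold at $x$. Such a $\gamma$ exists because $\Phi$ is continuous. Off $B$ we have $u\le U_{B,n+1}\le\Phi(f+\overline Pu)$, and hence $\Phi(f+P_{\theta_1}u)\ge u-\frac12\phi(1)$.

Let $\theta=\theta_1$ off $B$. Let $t$ be the largest number in $[0,\frac12]$ such that $U_B^\theta\ge1+t(u-1)$ everywhere. Off $B$, monotonicity and concavity of $\Phi$ give
$$\begin{aligned}U_B^\theta&\ge\Phi\big(t(f+P_{\theta_1}u)+1-t\big)\\&\ge t\big(u-\tfrac12\phi(1)\big)+(1-t)(1+\phi(1))\\&\ge1+t(u-1)+\tfrac14\phi(1).\end{aligned}$$
The function $u$ is bounded and equals $1$ on $B$. So $t$ could be increased if it were less than $\frac12$. Therefore $t=\frac12$. ∎

**Lemma 5.9.** *$J_\phi$ is lower semicontinuous on $\Theta$.*

*Proof.* Let $d(\theta_i,\theta)\to0$. If $|g_i|,|g|\le K$ and $g_i\to g$ in $\pi$-measure, then
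$$|P_{\theta_i}g_i-P_\theta g|\le K\sum_\gamma|\theta_i(\cdot,\gamma)-\theta(\cdot,\gamma)|+P_\theta|g_i-g|.$$
The right side tends to $0$ in $L^1(\pi)$, because $\pi P_\theta\ll\pi$.

For fixed $n$, the functions $U^\theta_{B,n}$ are bounded uniformly in $\theta$. Induction on $n$ therefore shows that $P_{\theta_i}U^{\theta_i}_{B,n}\to P_\theta U^\theta_{B,n}$ boundedly in $\pi$-measure. Since $\mu\ll\pi$, the map $\theta\mapsto\mu(P_\theta U^\theta_{B,n})$ is continuous. The function $J_\phi$ is the supremum of these maps over $B$ and $n$. ∎

**Proposition 5.10.** *Let $\mathcal L$ be a countable collection of functions $\phi$. Suppose that the set of $\theta$ with $J_\phi(\theta)<\infty$ for some $\phi\in\mathcal L$ is non-meagre in $\Theta$. Then $D(f,\phi)$ holds simultaneously for some $\phi\in\mathcal L$. If $\pi$ has no atoms, the same is true with $\Theta_0$ in place of $\Theta$.*

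*Proof.* **Step 1: a ball on which $J_\phi$ is bounded.** We argue as in the Banach–Steinhaus theorem. The countably many sets $\{J_\phi\le k\}$, with $\phi\in\mathcal L$ and $k\in\mathbb N$, are closed, and their union is non-meagre. One of them therefore contains a ball. Fix $\phi$, $k$, $\theta_0$ and an integer $N\ge2$ such that
$$d(\theta,\theta_0)\le2/N\quad\Longrightarrow\quad J_\phi(\theta)\le k.$$

**Step 2: a bound for the whole family.** We claim that
$$\pi(B^c)\le1/N\quad\Longrightarrow\quad\mu(\overline PU_B)\le4Nk. \tag{8}$$
Fix such a $B$ and an integer $n$, and take $u$ and $\theta_1$ from Lemma 5.8. Define feedbacks $\theta^1,\dots,\theta^N$, all equal to $\theta_1$ off $B$, as follows.

- In $\Theta$, let each $\theta^l$ equal $(1-\frac1N)\theta_0+\frac1N\theta_1$ on $B$.
- In $\Theta_0$, partition $\mathcal X$ into sets $E_1,\dots,E_N$ of measure $1/N$. Let $\theta^l$ equal $\theta_1$ on $B\cap E_l$ and $\theta_0$ on $B\setminus E_l$.

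In both cases $d(\theta^l,\theta_0)\le2/N$ and $\sum_lP_{\theta^l}\ge P_{\theta_1}$. By Lemma 5.8,
$$\mu(\overline Pu)\le2\mu(P_{\theta_1}u)\le4\sum_{l=1}^N\mu\big(P_{\theta^l}U_B^{\theta^l}\big)\le4Nk.$$
Letting $n\to\infty$ proves (8).

**Step 3: from an integral bound to a pointwise bound.** A drift condition needs $\overline PU_B$ to be bounded on $B$. We delete from $B$ the points where it is large. This increases $U_B$, so the deletion has to be repeated. The uniformity of (8) in $B$ limits the total amount deleted.

Since $\pi\ll\mu$, there is $M<\infty$ such that every $g\ge0$ with $\mu(g)\le4Nk$ satisfies $\pi(g>M)\le1/(2N)$. Choose a set $B_0$ that is small for $Q$, on which $f$ is bounded, and with $\pi(B_0^c)\le1/(2N)$. Put
$$B_{j+1}=B_0\cap\{\overline PU_{B_j}\le M\}.$$
By (8) and induction, $\pi(B_j^c)\le1/N$ for all $j$. The sets $B_j$ decrease, because $B_1\subset B_0$ and shrinking $B$ increases $U_B$.

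Let $C=\bigcap_jB_j$ and $V=\lim_jU_{B_j}$. Then $C$ is small for $Q$ and $\pi(C)\ge\frac12$. On $C$ we have $V=1$ and $\overline PV\le M$. A point outside $C$ lies outside $B_j$ for all large $j$, so (6) gives $V=\Phi(f+\overline PV)$ off $C$.

By (8) and monotone convergence, $\mu(\overline PV)\le4Nk$. Hence $V$ is finite a.e. By (5), inequality (1) holds for every $P_\gamma$, with $b=M+\sup_Cf+\phi(1)$. ∎

The next two lemmas concern one feedback $\theta$. In their proofs $P=P_\theta$, and $B$ ranges over sets with $\pi(B)\ge\frac12$. Constants may depend on $\theta$ but not on $B$.

**Lemma 5.11.** *Suppose that $P_\theta$ satisfies $D(f,\phi)$. If $\phi$ is sublinear, then $J_\phi(\theta)<\infty$. If $\phi(v)=\epsilon v$, then $J_{\epsilon'v}(\theta)<\infty$ for all small $\epsilon'>0$.*

*Proof.* Let $(V,b,C)$ be the given triple, and pick $x_0\in S$ with $V(x_0)<\infty$. Then
$$\delta\,\nu Q^n(PV)\le P^{m+n+1}V(x_0)\le V(x_0)+(m+n+1)b,$$
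so $\mu(PV)<\infty$.

Since $C$ is small for $P$ and $S$ is accessible under $Q$, there are $m'$ and $\delta'>0$ with $P^{m'}(x,\cdot)\ge\delta'\nu$ on $C$. Since $\pi\ll\mu$, the numbers $\mu(B)$ are bounded away from zero. Truncating the series for $\mu$ gives $n_0$ and $c>0$ such that each $B$ has $\nu Q^n(B)\ge c$ for some $n\le n_0$. Thus $\mathbb P_x(\sigma_B\le m'+n_0)\ge\delta'c$ on $C$. By the strong Markov property,
$$h(x):=\mathbb E_x\sum_{n<\sigma_B}\mathbf 1_C(X_n)\le H:=\frac{m'+n_0+1}{\delta'c}.$$
Off $B$ we have $h=\mathbf 1_C+Ph$. So for $\lambda\ge1$ the function $W=\lambda(V+bh)$ satisfies
$$PW+f+\lambda\phi(V)\le W\quad\text{off }B. \tag{9}$$

Let $\phi$ be sublinear and put $K=bH$. We show that, for some $\lambda$,
$$\phi(\lambda(v+K))\le\lambda\phi(v)\qquad(v\ge1). \tag{10}$$
Concavity gives $g(v):=\phi(v)-v\phi'(v)\ge\phi(1)-\phi'(v)$. As $\phi'\to0$, there is $L$ such that $g(v)\ge2K\phi'(v)$ for $v\ge L$. For such $v$ and any $\lambda\ge2$, the tangent at $v$ gives
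$$\phi(\lambda(v+K))\le\lambda\phi(v)-(\lambda-1)g(v)+\lambda K\phi'(v)\le\lambda\phi(v).$$
For $v\le L$, it suffices to take $\lambda$ so large that $\phi(\lambda(L+K))\le\lambda\phi(1)$. This proves (10).

Now (7), (9) and (10) give $U_B^\theta\le\lambda(V+K)$, so $J_\phi(\theta)<\infty$.

If $\phi(v)=\epsilon v$, take $\lambda=1$. Then $W\le(1+bH)V$, and (7) applies with $\epsilon'v$ for every $\epsilon'\le\epsilon/(1+bH)$. ∎

**Lemma 5.12.** *Suppose that $\pi_\theta$ exists. Then $J_\phi(\theta)<\infty$ in each of the following cases:*

*(i) $\phi=1$ and $\pi_\theta(f)<\infty$;*

*(ii) $f=0$ and $\phi(v)=v^\alpha$, where $\alpha/(1-\alpha)<p(\theta)$;*

*(iii) $f=0$ and $\phi=\epsilon\phi_\beta$, where (4) holds and $\epsilon$ is small enough.*

*Proof.* Write $U=U_B^\theta$. Let $c=\inf\{\pi_\theta(A):\pi(A)\ge\frac14\}$, which is positive because $\pi\ll\pi_\theta$.

**Step 1: a reduction.** It is enough to prove that
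$$I:=\sup_B\pi_\theta(\mathbf 1_BPU)<\infty. \tag{11}$$
To see this, let $\xi=\pi_\theta(\cdot\cap B)$. We have $\xi P^j\le\pi_\theta$ and $PU\le U+\mathbf 1_BPU$, so $\xi P^jU\le1+jI$. Also $\xi P^m\ge\delta c\,\nu$, because $\pi(B\cap S)\ge\frac14$. Therefore
$$\mu(PU)\le\frac1{\delta c}\sum_{n\ge0}2^{-n-1}\big(1+(m+n+1)I\big).$$

In case (i), $U(x)=1+\mathbb E_x\sum_{n<\sigma_B}(1+f(X_n))$, and Kac's formula gives $I\le1+\pi_\theta(f)$. From now on $f=0$.

**Step 2: linearization.** Let $v_0,v_1,\dots\ge1$ satisfy $\phi'(v_n)\le\frac12$, and put
$$\rho(n)=\phi(v_n)\prod_{i=0}^n\frac1{1-\phi'(v_i)}\le\phi(v_n)\exp\Big(2\sum_{i=0}^n\phi'(v_i)\Big).$$
Off $B$, the iterates $U_j=U^\theta_{B,j}$ satisfy $U_{j+1}=PU_j+\phi(U_{j+1})$. Since $\phi(v)\le\phi(v_n)+\phi'(v_n)(v-1)$, for all $j$ and $n$ we get
$$U_{j+1}-1\le\mathbf 1_{B^c}\,\frac{\phi(v_n)+P(U_j-1)}{1-\phi'(v_n)}.$$
Apply this repeatedly, with $n=0,1,\dots$ in turn, until $U_0-1=0$ is reached. Letting $j\to\infty$ yields
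$$U(x)\le1+\sum_{n\ge0}\rho(n)\,\mathbb P_x(\sigma_B>n).$$
By stationarity, $\int_B\pi_\theta(dx)\,\mathbb P_x(\tau_B>n)=\mathbb P_{\pi_\theta}(\sigma_B=n)$. Hence
$$\pi_\theta(\mathbf 1_BPU)\le1+\sum_{n\ge0}\rho(n)\,\mathbb P_{\pi_\theta}(\sigma_B=n). \tag{12}$$

**Step 3: hitting times from convergence.** The link between mixing rates and return times is classical [7]. We need a version that is uniform in $B$.

In case (ii), fix $p$ with $\alpha/(1-\alpha)<p<p(\theta)$ and let $e_n=1\wedge K(n+1)^{-p}$. In case (iii), let $e_n=1\wedge Ke^{-an^\beta}$. For large $K$, the set
$$G=\{x:\|P^n(x,\cdot)-\pi_\theta\|\le e_n\text{ for all }n\ge0\}$$
has $\pi(G)\ge\frac34$. Run the chain from $\pi_\theta$. Let $Z$ be an independent nonnegative integer variable with $\mathbb P(Z>n)=e_n$.

Put $A=B\cap G$ and $\sigma=\sigma_A\ge\sigma_B$. Decomposing the event $\{X_n\in A\}$ at time $\sigma$ gives
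$$\pi_\theta(A)\le\pi_\theta(A)\,\mathbb P(\sigma\le n)+\mathbb E[e_{n-\sigma};\ \sigma\le n].$$
Since $\pi_\theta(A)\ge c$, it follows that
$$c\,\mathbb P(\sigma>n)\le\mathbb P(\sigma\le n<\sigma+Z). \tag{13}$$
Letting $n\to\infty$ shows that $\sigma<\infty$ almost surely.

Let $r\ge1$ be a nondecreasing log-concave sequence with $\mathbb Er(Z)<\infty$. Then $\kappa(k)=\mathbb Er(k+Z)/r(k)-1$ is finite and nonincreasing. Suppose that
$$\kappa(k_0)\le c/2\quad\text{for some }k_0. \tag{14}$$
Put $r_M=r\wedge M$ with $M\ge r(0)$. Multiply (13) by $r_M(n+1)-r_M(n)$ and sum over $n$. Using $r_M(k+z)/r_M(k)\le r(k+z)/r(k)$, we obtain
$$\begin{aligned}c\big(\mathbb Er_M(\sigma)-r(0)\big)&\le\mathbb E\big[r_M(\sigma+Z)-r_M(\sigma)\big]\\&\le\mathbb E\big[r_M(\sigma)\kappa(\sigma)\big]\\&\le r(k_0)\kappa(0)+\tfrac c2\,\mathbb Er_M(\sigma).\end{aligned}$$
Rearranging and letting $M\to\infty$ bounds $\mathbb Er(\sigma_B)$ uniformly in $B$. By (12), it remains to choose $r$ and $(v_n)$ so that (14) holds and $\rho=O(r)$.

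**Step 4: the choices.** In case (ii), let $q=1/(1-\alpha)$ and $v_n=(L(n+1))^q$. Here $L\ge2$ is so large that $p':=q-1+2/L<p$. Then
$$\phi(v_n)=(L(n+1))^{q-1},\qquad\phi'(v_n)\le\frac1{L(n+1)},$$
so $\rho(n)=O((n+1)^{p'})$. Take $r(n)=(n+1)^{p'}$. Then $\mathbb Er(Z)<\infty$, and $\kappa(k)\to0$ by dominated convergence.

In case (iii), take $r(n)=\exp(a'(n+1)^\beta)$ with $0<a'<a$, so that $\mathbb Er(Z)<\infty$. If $\beta<1$, again $\kappa(k)\to0$. If $\beta=1$, then $\kappa\equiv\mathbb Ee^{a'Z}-1$, and (14) holds once $a'$ is small. Let $v_n=r(n)^{1/2}$. Then
$$\phi(v_n)\le v_n,\qquad\phi'(v_n)\le\epsilon\,(a'/2)^{1-1/\beta}(n+1)^{\beta-1}.$$
Since $\sum_{i\le n}(i+1)^{\beta-1}\le(n+1)^\beta/\beta$, for all small $\epsilon$ we have $\phi'(v_n)\le\frac12$ and $\rho\le r$. ∎

**Proof of Theorem 5.1.** Proposition 4.1 gives (a)⇒(b), and Baire's theorem gives (b)⇒(c). For (c)⇒(a), combine Lemma 5.11 with Proposition 5.10. Take $\mathcal L=\{\phi\}$ in the sublinear case and $\mathcal L=\{v/k:k\ge2\}$ in the linear case. ∎

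**Proof of Theorem 5.2.** Proposition 4.1 and Theorem 3.2 give all the "only if" statements. They also give $\sup_\theta\pi_\theta(f)\le b$ in (i), and $p(\theta)\ge\alpha^*/(1-\alpha^*)$ for every $\theta$.

The "if" statements of (i) and (iii) follow from Lemma 5.12 and Proposition 5.10, with $\mathcal L=\{1\}$ and $\mathcal L=\{\phi_\beta/k:k\ge2\}$ respectively.

For (ii), suppose that $\{\theta:p(\theta)>\alpha^*/(1-\alpha^*)\}$ is non-meagre. Apply Lemma 5.12 and Proposition 5.10 with $\mathcal L=\{v^\alpha:\alpha\in(\alpha^*,1)\cap\mathbb Q\}$. This produces a simultaneous drift condition with exponent greater than $\alpha^*$, which is impossible. So the set is meagre, and its complement is nonempty by Baire's theorem. This proves (3) and with it (ii).

When $\pi$ has no atoms, these arguments and the proof of Theorem 5.1 apply unchanged in $\Theta_0$. ∎

**Proof of Corollary 5.3.** By Theorem 5.2(ii), $D(v^\alpha)$ holds simultaneously for some $\alpha$ and some $(V,b,C)$. Let $X_0=x_0$ with $V(x_0)<\infty$. The passage from drift to containment follows [3, 4]. We include it because our minorization hypothesis differs from theirs.

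*Tightness of $V(X_n)$.* Let $q=1/(1-\alpha)>1$ and $W=V^{1/q}$. Off $C$ we have $(P_\gamma W^q)^{1/q}\le W-1/q$. Minkowski's inequality then gives, off $C$ and for $k\ge0$,
$$P_\gamma\big[(W+(k+1)/q)^q\big]\le(W+k/q)^q.$$
On $C$ we have $P_\gamma W^q\le b':=b+\sup_CV$. Decompose according to the last visit to $C$ before time $n$, iterate the displayed inequality, and apply Markov's inequality. For any adaptive algorithm this gives
$$\mathbb P(W(X_n)>L)\le V(x_0)L^{-q}+b'\sum_{k\ge0}(L+k/q)^{-q}.$$
The right side does not depend on $n$ and tends to $0$ as $L\to\infty$.

*Uniform convergence on level sets.* Let $F=\{V\le L\}$, where $L$ is an integer with $L^\alpha\ge2b+1$. Under any $P_\gamma$, a chain started in $F$ has $\mathbb E\sigma_C\le L$. So it reaches $C$ within $2L$ steps with probability at least $\frac12$.

Let $\nu'$ be a minorizing measure for $C$ under $Q$. By (A3), $\nu'Q^j(C)>0$ for all large $j$. Hence there are $m_1$ and $\delta_1>0$ such that $Q^j(x,\cdot)\ge2\delta_1\nu'$ for $x\in C$ and $m_1\le j\le m_1+2L$. With $m_2=m_1+2L$, it follows that $P_\gamma^{m_2}(x,\cdot)\ge\delta_1\nu'$ on $F$ for all $\gamma$.

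Run two independent $P_\gamma$-chains from $x$ and $x'$ until both are in $F$. Then attempt to couple them in $m_2$ steps, and repeat on failure. Outside $F\times F$, the sum of their $V$-values has drift at most $-1$. After an attempt its mean is at most $2L+2bm_2$. The mean coupling time is therefore at most $V(x)+V(x')+K$, with $K$ independent of $\gamma$. Thus
$$\sup_\gamma\|P_\gamma^n(x,\cdot)-\pi\|\le\int\Big(1\wedge\frac{V(x)+V(x')+K}{n}\Big)\pi(dx').$$
This tends to $0$ uniformly on each level set of $V$. Together with tightness, it gives containment. Theorem 3.1 then gives ergodicity. ∎

**Proof of Corollary 5.4.** Every $P_\theta$ satisfies (2), so $\sup_{x\in C}\mathbb E_x\tau_C^q<\infty$; see [15] or [4, Proposition 5.6]. For an irreducible aperiodic chain and a small set $C$, this moment bound implies $\|P_\theta^n(x,\cdot)-\pi_\theta\|=o(n^{1-q})$ a.e. [21, Theorem 2.1]. So $p(\theta)\ge q-1$ for all $\theta$, and (3) gives $\alpha^*\ge1-1/q$. Since $V\ge1$, a simultaneous polynomial condition implies those with smaller exponents. ∎
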